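# The Price of Coupling in Concave Multi-Resource Allocation with Semi-Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In each of $n$ rounds a learner gives a bundle of $D$ resources to each of $K$ tasks and observes which tasks succeed. The bundles must jointly lie in a known compact convex set, and the success probabilities are concave functions chosen by an adaptive adversary. We prove that for every such set and all $n\ge K$ the minimax pseudo-regret is $\tilde O(D^{17/4}K^{5/4}\sqrt n)$. General results for convex bandits give a bound that grows like $K^{5/2}$. We also prove that the exponent $5/4$ is optimal: if $D$ is at least a constant multiple of $\log K$ and $n\ge K^3$, then suitable packing constraints force regret $\tilde\Omega(K^{5/4}\sqrt n)$. When the tasks are linear or uncoupled, the regret is at most linear in $K$ up to logarithms. The upper bound is non-constructive, and the lower bound uses the adaptivity of the adversary.

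## 1 Introduction

Hayek [1945] argued that allocating resources is hard mainly because the necessary knowledge is scattered and must be discovered. Scarcity hampers the discovery too, since an experiment on one task changes what is available to the others. We ask how much harder it is to learn about $K$ tasks that share resources than about $K$ unrelated tasks.

Our starting point is the model of Lattimore et al. [2015]. There, task $k$ receives a bundle $M_{tk}\in\mathbb R^D$ and succeeds with probability $\min\{1,\langle M_{tk},\nu_k\rangle\}$, and each resource has a unit budget. Those authors view the problem as $K$ bandits tied together by a constraint, and propose adversarial and non-parametric versions as future work. We treat both at once. The success probability may be any concave function of the bundle, and may change with the history. We also allow any convex constraint. In a data centre, for example, jobs compete for memory on a machine, for power on a rack and for bandwidth on shared links.

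Our contribution is to determine the worst-case dependence of the minimax regret $R_n^*(\mathcal M)$ on the number of tasks. Here $\mathcal M$ is the set of feasible allocations, and $c,C>0$ denote universal constants.

**Theorem 1.** *For every non-empty compact convex $\mathcal M\subset\mathbb R^{D\times K}$ and every $n\ge K$,*
$$R_n^*(\mathcal M)\le C D^{17/4}K^{5/4}\sqrt n\,\log^3(2nD).$$

**Theorem 2.** *If $K\ge C$ and $D\ge C\log K$, then there is a packing polytope $\mathcal M\subset[0,1]^{D\times K}$ such that, for every $n\ge K^3$,*
$$R_n^*(\mathcal M)\ge cK^{5/4}\sqrt n\,/\log^{9/4}K .$$
*This holds even if the success probabilities must be non-decreasing in every resource.*

The extra factor $K^{1/4}$ needs both curvature and coupling. For affine success probabilities the regret is $\tilde O(DK\sqrt n)$ under any convex constraint (Remark 8). If $\mathcal M$ is a product over tasks, then running the convex bandit algorithm of Bakhtiari et al. [2026] on each task gives $\tilde O(D^{3/2}K\sqrt n)$. For general $\mathcal M$, the best earlier bound we know comes from applying their algorithm to the average loss in dimension $DK$, which gives $\tilde O(D^{3/2}K^{5/2}\sqrt n)$.

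Other work on allocation assumes more about the tasks. Lattimore et al. [2014] and Dagan and Crammer [2018] study one resource with fixed clipped-linear tasks. Fontaine et al. [2020] allow concave returns but observe gradients. Bachoc et al. [2025] obtain the rate $K\sqrt n$ when the success curves are known and the rewards are not.

Several of our tools come from convex bandits. The reduction to a Bayesian problem follows Bubeck et al. [2015], and the use of posterior potentials follows Russo and Van Roy [2016] and Lattimore and Szepesvári [2019]. Gaussian estimates of curvature appear in Lattimore and György [2023], Fokkema et al. [2024] and Bakhtiari et al. [2026]. Our lower bound hides a signal inside a narrow tube, an idea due to Rajaraman and Han [2026].

The intuition for the exponent is as follows. The constraints may allow some directions to be explored only at scale $K^{-1/2}$ per task, so curvature of size $\sqrt{K/n}$ can remain unresolved. Exploring the other directions at scale $\gamma$ then costs $\gamma\sqrt{K/n}$ per task and round, and leaves an error of $1/(\gamma\sqrt n)$ in the slope. These balance at $\gamma=K^{-1/4}$.

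For the upper bound, the difficulty is to explore at this scale while staying feasible. We do so by transporting the posterior to a Gaussian and keeping the linear part of the transport. For the lower bound, the difficulty is that many tasks may each leak a little information about a common secret. We construct an adversary that cancels these leaks.

## 2 Preliminaries

We identify $\mathbb R^{D\times K}$ with $\mathbb R^N$, where $N=DK$. The $k$th block of a vector $x$ is $x_k\in\mathbb R^D$, and the $k$th diagonal block of a matrix $A$ is $A_{kk}$. The projection of $\mathcal M$ on block $k$ is $\mathcal M_k$. Unmarked norms are Euclidean or Frobenius, and $\|x\|_A^2=x^\top Ax$. A packing polytope is a bounded set $\{x\ge0:Px\le b\}$ with $P$ and $b$ non-negative.

It is convenient to count failures. In round $t$ the adversary chooses convex functions $f_{tk}:\mathcal M_k\to[0,1]$, which may depend on all earlier allocations and outcomes. The learner chooses $M_t\in\mathcal M$ without seeing them. It then observes independent failure indicators $Y_{tk}\sim\operatorname{Bernoulli}(f_{tk}(M_{tk}))$. The (pseudo) regret is
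$$R_n=\sup_{M\in\mathcal M}\mathbb E\sum_{t=1}^n\sum_{k=1}^K\big(f_{tk}(M_{tk})-f_{tk}(M_k)\big),$$
and $R_n^*(\mathcal M)$ is the infimum over policies of the supremum over adversaries of $R_n$.

### A Bayesian Game

Let $\Gamma=10nN$ and $\varsigma=\Gamma^{-4}$. A *Bayesian game* has a compact convex set $\mathcal C$, whose points satisfy $\|x_k\|\le N$ for all $k$. It also has a finitely supported prior on an adversary and a comparator $X\in\mathcal C\cap\varsigma\mathbb Z^N$. We call these the hidden variables, and require the following.

1. Each $f_{tk}$ is convex and $\Gamma$-Lipschitz on $\mathbb R^D$, and maps $\mathcal C_k$ into $[0,1]$.
2. $X=X^0+\varsigma U$, where $U$ is uniform on $\{\pm1\}^N$ and independent of $X^0$ and the adversary.

The learner may play any $Z_t\in\mathbb R^N$. It receives Bernoulli feedback if $Z_t\in\mathcal C$, and the values $Y_{tk}=f_{tk}(Z_{tk})$ otherwise. Its Bayesian regret is $\mathbb E\sum_{t,k}(f_{tk}(Z_{tk})-f_{tk}(X_k))$.

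**Lemma 3.** *Suppose every Bayesian game admits a policy with Bayesian regret at most $R$ and with $\sum_t\mathbb E[\mathbb 1\{Z_t\notin\mathcal C\}(1+\|Z_t\|)]\le\Gamma^{-3}$. Then $R_n^*(\mathcal M)\le R+C$.*

The proof is in Appendix B.

Let $\mathbb E_t$ denote expectation given the learner's observations and random draws before round $t$. Let $\pi_t$ be the posterior law of $X$, with marginals $\pi_{tk}$. Suppressing $t$, write
$$\mu=\mathbb E_tX,\qquad \bar X=X-\mu,\qquad \Delta=\mathbb E_{t+1}X-\mu,\qquad \operatorname{dev}(\theta)=\mathbb E_t|\langle\theta,\bar X\rangle| .$$
The restriction of $\operatorname{dev}$ to block $k$ is $\operatorname{dev}_k$. The learner never learns anything about $U$, so for all $\theta\in\mathbb R^N$ and $b\in\mathbb R$,
$$\mathbb E_t|\langle\theta,X\rangle-b|\ge\varsigma\|\theta\|_\infty\qquad\text{and}\qquad|\langle\theta,\bar X\rangle|\le\Gamma^6\operatorname{dev}(\theta).\tag{1}$$

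The function $\operatorname{dev}$ is the support function of the symmetric convex set $\mathcal Z=\{\mathbb E_t[\phi(X)\bar X]:|\phi|\le1\}$. Since $1+(\phi-\mathbb E_t\phi)/2$ is a probability density with respect to $\pi_t$,
$$\mu+\tfrac12\mathcal Z\subset\mathcal C.\tag{2}$$

Let $q=C_0\log\Gamma$. A quantity is *moderate* if its conditional $L^8$ norm is at most $(q\Gamma)^C$. It is *negligible*, written $\mathrm{negl}$, if it is at most $(q\Gamma)^Ce^{-q/C}$. In both cases $C$ does not depend on $C_0$. By Hölder's inequality, a product of up to four moderate variables has negligible integral over an event of negligible probability. We fix $C_0$ last, so that every negligible term below is at most $\Gamma^{-5}$.

## 3 Transport Allocation Algorithm

The algorithm adds two Gaussian perturbations to the posterior mean.

The first explores every direction a little. Following Lewis [1978], let $T$ minimise $\mathbb E_t\|T\bar X\|-\log|\det T|$, which is possible by Eq. (1). Put $\Sigma=(T^\top T)^{-1}$ and $r=\|\bar X\|_{\Sigma^{-1}}$. The first-order condition is $\Sigma=\mathbb E_t[\bar X\bar X^\top/r]$, with $0/0=0$. Thus $\mathbb E_tr=N$, and Cauchy–Schwarz gives
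$$\|\theta\|_\Sigma\le\operatorname{dev}(\theta)\le\sqrt N\|\theta\|_\Sigma.\tag{3}$$

The second is used to estimate slopes. For a law $\pi$, let $\mathcal A(\pi)$ be the set of matrices $\mathbb E[XG^\top]$ over all couplings of $X\sim\pi$ with $G\sim\mathcal N(0,I_N)$. This set is compact and convex. Define
$$\Psi(\pi)=\max_{A\in\mathcal A(\pi)}\sum_k\log|\det A_{kk}|.$$
Giving $G$ the signs $U$ shows that $\varsigma\,\mathbb E|G^{(1)}|\cdot I\in\mathcal A(\pi_t)$, where $G^{(1)}$ is one coordinate of $G$. Hence $|\Psi(\pi_t)|\le CN\log\Gamma$.

---

**Algorithm 1** Transport Allocation Algorithm

1. Set $\alpha=1/(16\sqrt q)$ and $\gamma=1/(32q\sqrt D\,N^{1/4})$.
2. For $t=1,\dots,n$:
   - Compute $\mu$, $\Sigma$ and a matrix $A$ attaining $\Psi(\pi_t)$.
   - Draw independent $g,g'\sim\mathcal N(0,I_N)$ and set $V=\gamma Ag+\alpha\Sigma^{1/2}g'$.
   - Play $Z=\mu+V$, observe $Y$ and update the posterior.

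---

### Feasibility

**Lemma 4.** *For all $\theta$ we have $\|A^\top\theta\|\le e\sqrt q\operatorname{dev}(\theta)$. Except with negligible probability, $Z\in\mathcal C$ and $\operatorname{dev}_k(\nabla f_k(Z_k))\le4$ for every $k$.*

*Proof.* We isolate the linear part of the coupling with the Ornstein–Uhlenbeck operators $T_\rho$ (Appendix A), in the spirit of Pisier [1982].

Let $F(g)=\mathbb E[\bar X\mid G=g]$ under the coupling that defines $A$. This function has mean zero, and its first Hermite component is $Ag$. By Eq. (1), $F_\theta=\langle\theta,F\rangle$ satisfies $\|F_\theta\|_1\le\operatorname{dev}(\theta)$ and $\|F_\theta\|_\infty\le e^q\operatorname{dev}(\theta)$. With $\rho=q^{-1/2}$, hypercontractivity gives
$$\|T_\rho F_\theta\|_2\le\|F_\theta\|_{1+1/q}\le e\operatorname{dev}(\theta).$$
The left side is at least $\rho\|A^\top\theta\|$, which proves the first claim.

Let $\beta=8q\gamma$ and $R=T_{\beta\rho}F-\beta\rho Ag$. Only Hermite degrees of at least two occur in $R$, so $\|\langle\theta,R\rangle\|_2\le e\beta^2\operatorname{dev}(\theta)$. The covariance ellipsoid of $R$ therefore lies in $e\beta^2\mathcal Z$.

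Let $|\cdot|$ be the norm of that ellipsoid on its span, so that $\mathbb E|R|^2\le N$. We have $|T_\rho R|\le T_\rho|R|$, and the latter has $L^{q+1}$ norm at most $\sqrt N$ by hypercontractivity. By Markov's inequality, with probability at least $1-e^{-q}$,
$$T_\rho R(g)\in e^2\beta^2\sqrt N\,\mathcal Z\subset\tfrac12\mathcal Z .$$
The point $\mu+T_{\beta/q}F(g)$ is an average of points of $\mathcal C$. On this event, Eq. (2) gives
$$\mu+4\gamma Ag=\tfrac12\big(\mu+T_{\beta/q}F(g)\big)+\tfrac12\big(\mu-T_\rho R(g)\big)\in\mathcal C.$$

Next, $\Sigma^{1/2}g'$ is the posterior average of $\langle\Sigma^{-1/2}\bar X/r,g'\rangle\bar X$. For fixed $\bar X\ne0$ the inner product is standard normal. Clipping it at $\pm\sqrt q$ produces a point of $\sqrt q\,\mathcal Z$. The remainder has negligible expected norm, so by Eq. (1) it lies in $\mathcal Z$ except with negligible probability. In that case $\mu+4\alpha\Sigma^{1/2}g'\in\mathcal C$ by Eq. (2).

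Averaging the two points gives $\mu+2V\in\mathcal C$. Averaging with Eq. (2) gives $Z+\frac14\mathcal Z\subset\mathcal C$. Since $f_k$ is convex with values in $[0,1]$ on $\mathcal C_k$, we have $\langle\nabla f_k(Z_k),v_k\rangle\le4$ for all $v\in\mathcal Z$. ∎

## 4 Worst-case Regret

We use one potential for each task to control curvature, and the potential $\Psi$ to control all the slopes together.

### Information about a Single Task

For each task the analysis maintains an invertible $B\in\mathbb R^{D\times D}$ and a centre $o\in\mathbb R^D$, initially $I/N$ and $0$. At the start of each round, apply the following moves until neither is available.

- If $\mathbb E_t\|B(X_k-o)\|>2D$, halve $B$.
- If $\operatorname{dev}_k(B^\top\theta)<1/4$ for a unit vector $\theta$, add $B^{-1}\theta\langle\theta,B(\mu_k-o)\rangle$ to $o$. Then replace $B$ by $(I+\theta\theta^\top)B$.

We show below that this terminates. Put $s(x)=s_{tk}(x)=1+\|B(x-o)\|$. Then
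$$\mathbb E_ts(X_k)\le3D,\qquad\|B\bar X_k\|\le3Ds(X_k),\qquad\|B^{-\top}\theta\|\le4\operatorname{dev}_k(\theta).\tag{4}$$
Together with Eq. (3), these imply
$$\|\bar X_k\|_{\Sigma_{kk}^{-1}}\le12D\sqrt N\,s(X_k).\tag{5}$$
We measure information by
$$I_{tk}=\mathbb E_t\sum_xs_{tk}(x)\Big(\sqrt{\pi_{t+1,k}(x)}-\sqrt{\pi_{tk}(x)}\Big)^2 .$$

**Lemma 5.** *(a) $\mathbb E\sum_tI_{tk}\le CD^3q^2$.*

*(b) Let $h$ be a vector-valued function known before round $t$. Let $\zeta$ be known after round $t$ and satisfy $\mathbb E_t[\|\zeta\|^2\mid X]\le v$. Then*
$$\big|\mathbb E_t\langle\zeta,h(X_k)-\mathbb E_th(X_k)\rangle\big|\le2\sqrt{v\,I_{tk}\,\mathbb E_t\big[\|h(X_k)\|^2/s(X_k)\big]}.$$

*Proof.* (a) Let $\Phi=\mathbb E_t\|B(X_k-o)\|-\log|\det B|$. The first move lowers $\Phi$ by at least $1-\log2$. The second turns $B(X_k-o)$ into
$$(I-\theta\theta^\top)B(X_k-o)+2\theta\langle\theta,B\bar X_k\rangle,$$
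so it lowers $\Phi$ by at least $\log2-1/2$. By Eq. (1), $\Phi\ge-CD\log\Gamma$, and so the moves terminate. Initially $\Phi\le CD\log\Gamma$, and between moves $\Phi$ is a martingale. The expected number of moves is thus at most $CDq$.

Consider a round $\tau$ in which a new function $s$ is adopted. Each $\pi_{tk}(x)$ is a martingale in $[0,1]$, and $(\sqrt b-\sqrt a)^2\le b\log(b/a)-b+a$. Telescoping and applying Jensen's inequality gives
$$\mathbb E_\tau\sum_{t\ge\tau}\sum_xs(x)\Big(\sqrt{\pi_{t+1,k}(x)}-\sqrt{\pi_{tk}(x)}\Big)^2\le\sum_xs(x)\pi_{\tau k}(x)\log\frac1{\pi_{\tau k}(x)}\le3D\log\sum_xs(x).$$
There are at most $\Gamma^{CD}$ possible values of $X_k$, and $s\le\Gamma^C$ on them by Eqs. (1) and (4). The right side is therefore at most $CD^2q$. Summing over such rounds $\tau$ proves (a).

(b) The expectation equals $\mathbb E_t\sum_x\langle\zeta,h(x)\rangle(\pi_{t+1,k}(x)-\pi_{tk}(x))$. By Cauchy–Schwarz its square is at most
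$$2I_{tk}\,\mathbb E_t\Big[\|\zeta\|^2\sum_x\frac{\|h(x)\|^2}{s(x)}\big(\pi_{t+1,k}(x)+\pi_{tk}(x)\big)\Big].$$
The term with $\pi_{t+1,k}$ equals $\mathbb E_t[\|\zeta\|^2\|h(X_k)\|^2/s(X_k)]$. Both terms are therefore at most $v\,\mathbb E_t[\|h\|^2/s]$. ∎

Take $h(X_k)=B\bar X_k$ and let $\zeta$ be a unit vector along $B\Delta_k$. Then part (b) and Eq. (4) give
$$\mathbb E_t\|B\Delta_k\|\le CD^{3/2}\sqrt{I_{tk}}.\tag{6}$$

### Information Shared between Tasks

Let $\Lambda$ be block diagonal with blocks $A_{kk}^{-1}$.

**Lemma 6.** *Let $\xi\in\mathbb R^N$ be a moderate random vector with $\mathbb E_t\xi=0$ and $\mathbb E_t\xi\xi^\top\preceq CI$. Suppose $\|\xi\|\le C\sqrt{Nq}$ except with negligible probability. Then for $0<\eta\le1/(q\sqrt N)$,*
$$\eta\,\mathbb E_t\langle\xi,\Lambda\Delta\rangle\le\Psi(\pi_t)-\mathbb E_t\Psi(\pi_{t+1})+C\eta^2N+\mathrm{negl}.$$

*Proof.* Let $W(\pi)$ be the maximum of $\mathbb E\langle G,\Lambda X\rangle$ over couplings of $X\sim\pi$ with a standard Gaussian $G$. First-order optimality of $A$ says that $W(\pi_t)=N$.

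Each block of $G$ may be multiplied by an orthogonal matrix. Hence
$$W(\pi)=\max_{A'\in\mathcal A(\pi)}\sum_k\|A_{kk}^{-1}A'_{kk}\|_*,$$
where $\|\cdot\|_*$ is the sum of the singular values. Taking $A'$ to be the multiple of the identity from Section 3 shows that $\Lambda$ is moderate. Applying $\log x\le x-1$ to the singular values gives
$$\Psi(\pi_{t+1})-\Psi(\pi_t)\le W(\pi_{t+1})-N.\tag{7}$$

By Kantorovich duality there is a function $u$ on the support of $\pi_t$ such that $\varphi(z)=\max_x\{\langle z,\Lambda x\rangle-u(x)\}$ satisfies $\mathbb E\varphi(G)+\mathbb E_tu(X)=N$. Under an optimal coupling, $\nabla\varphi(G)=\Lambda X$ almost surely. The convex function $\tilde\varphi(z)=\mathbb E\varphi(G+z)$ therefore has
$$\operatorname{tr}\nabla^2\tilde\varphi(0)=\mathbb E\langle G,\nabla\varphi(G)\rangle=N.$$

For a unit vector $v$, the function $J(z)=v^\top\nabla^2\tilde\varphi(z)v$ is the Gaussian convolution of the non-negative measure $\partial_v^2\varphi$. Thus $e^{\|z\|^2/2}J(z)$ is a Laplace transform, and is log-convex. Also $J\le\operatorname{Lip}(\varphi)$, which is moderate. Interpolating between $0$ and $qz$ shows that for $\|z\|\le C/\sqrt q$,
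$$J(z)\le J(0)^{1-1/q}\operatorname{Lip}(\varphi)^{1/q}e^{q\|z\|^2/2}\le CJ(0)+\mathrm{negl}.$$
Taylor's theorem and the assumptions on $\xi$ now give $\mathbb E_t\tilde\varphi(\eta\xi)\le\tilde\varphi(0)+C\eta^2N+\mathrm{negl}$.

After round $t$, draw a fresh pair $(X',G)$ from a coupling that attains $W(\pi_{t+1})$. Under $\mathbb E_t$, the law of $X'$ is $\pi_t$, and $G$ is independent of $\xi$. Therefore
$$\mathbb E_tW(\pi_{t+1})+\eta\,\mathbb E_t\langle\xi,\Lambda\Delta\rangle=\mathbb E_t\langle G+\eta\xi,\Lambda X'\rangle\le\mathbb E_t\tilde\varphi(\eta\xi)+\mathbb E_tu(X')\le N+C\eta^2N+\mathrm{negl}.$$
Combining this with Eq. (7) completes the proof. ∎

### Analysing the Regret

The next inequality is a relative of the regret-switching lemma of Bakhtiari et al. [2026]. We need the freedom to choose the vector $\psi$.

**Lemma 7.** *Let $f:\mathbb R^D\to\mathbb R$ be convex and $\Gamma$-Lipschitz. Let $V\sim\mathcal N(0,S)$ with $S\succ0$, and put $H=\mathbb E[\nabla f(V)V^\top]S^{-1}$. If $\|x\|\le2N$ and $\|\psi\|_{S^{-1}}\le q^{-1/2}$, then*
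$$\mathbb Ef(V)-f(x)\le-\langle\mathbb E\nabla f(V),x\rangle+2\operatorname{tr}(HS)-x^\top H\psi+\mathrm{negl}.$$

*Proof.* Let $b=f(0)-f(V)+\langle\nabla f(V),V\rangle\ge0$. By convexity,
$$f(0)-f(x)\le b-\langle\nabla f(V),x\rangle.$$
Let $\phi$ be $\psi^\top S^{-1}V$ clipped to $[-1,1]$, which has mean zero. Multiply by $1+\phi$ and take expectations. Removing the clipping costs a negligible amount, so
$$f(0)-f(x)\le2\mathbb Eb-\langle\mathbb E\nabla f(V),x\rangle-x^\top H\psi+\mathrm{negl}.$$
Finally, $\mathbb Eb=\operatorname{tr}(HS)-(\mathbb Ef(V)-f(0))$ and $\mathbb Ef(V)\ge f(0)$. ∎

*Proof of Theorem 1.* By Lemmas 3 and 4 it suffices to bound the Bayesian regret of Algorithm 1. Fix a round and a task $k$. The covariance of $V_k$ is $S=\alpha^2\Sigma_{kk}+Q$, where $Q=\gamma^2(AA^\top)_{kk}$.

**Choosing $\psi$.** Let $\omega=\mathbb E_t[1/r\mid X_k]$ when $\bar X_k\ne0$, and $\omega=0$ otherwise. Since $r\ge\|\bar X_k\|_{\Sigma_{kk}^{-1}}$, we have $\omega\|\bar X_k\|_{\Sigma_{kk}^{-1}}\le1$.

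By Lemma 4, the columns of $Q^{1/2}$ lie in $e\gamma\sqrt q\,\mathcal Z_k$. So there is a function $\chi$ of $X_k$ with $\|\chi\|_\infty\le e\gamma\sqrt q$ and $\mathbb E_t[\bar X_k\chi^\top]=Q^{1/2}$. Set
$$\psi=\psi_1+\psi_2,\qquad\psi_1=2\alpha^2\omega\bar X_k,\qquad\psi_2=2Q^{1/2}\chi.$$
Then
$$\mathbb E_t[\psi\bar X_k^\top]=2S,\qquad\|\psi_1\|_{S^{-1}}\le2\alpha,\qquad\|\psi_2\|_{S^{-1}}\le\tfrac12q^{-1/2}N^{-1/4}.$$

Apply Lemma 7 to $f_k(\mu_k+\cdot)$ with $x=\bar X_k$, conditionally on the hidden variables. Up to a negligible term, the regret of the round is at most $\mathsf S+\sum_k\mathsf C_k$, where
$$\mathsf S=-\sum_k\mathbb E_t\langle\nabla f_k(Z_k),\bar X_k\rangle,\qquad\mathsf C_k=\mathbb E_t\big[2\operatorname{tr}(HS)-\bar X_k^\top H\psi\big].$$

**The curvature terms.** Let $z=S^{-1/2}V_k$ and $\zeta=Y_k(zz^\top-I)$. Given the hidden variables, $\zeta$ has mean $S^{1/2}HS^{1/2}$ by Gaussian integration by parts, and second moment at most $CD^2$. Let $h_i=S^{-1/2}\psi_i\bar X_k^\top S^{-1/2}$ and $h=h_1+h_2$. Since $\mathbb E_th=2I$,
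$$\mathsf C_k=-\mathbb E_t\langle\zeta,h-\mathbb E_th\rangle.$$

We have $\|h_1\|\le2\omega\|\bar X_k\|^2_{\Sigma_{kk}^{-1}}$. The right side has mean $2D$, and by Eq. (5) it is at most $24D\sqrt N\,s$. The same equation gives $\|h_2\|\le CDN^{1/4}s$. Hence $\mathbb E_t[\|h\|^2/s]\le CD^3\sqrt N$, and Lemma 5(b) yields
$$\mathsf C_k\le CD^{5/2}N^{1/4}\sqrt{I_{tk}}.\tag{8}$$

**The slope term.** Define $\xi_k=\gamma A_{kk}^\top\nabla f_k(Z_k)-Y_kg_k$. Its first term is the gradient of $f_k(Z_k)$ with respect to $g_k$. Thus $\xi$ has mean zero given the hidden variables.

To bound its covariance, fix $a\in\mathbb R^N$ and let $u(g)$ have blocks $f_k(Z_k)a_k$. Then
$$-\langle a,\xi\rangle=\big(\langle u,g\rangle-\operatorname{div}u\big)+\sum_k\big(Y_k-f_k(Z_k)\big)\langle a_k,g_k\rangle.$$
The sum has second moment at most $\|a\|^2$, because the outcomes are conditionally independent. On the event of Lemma 4 we have $|f_k(Z_k)|\le1$ and $\|\nabla_gf_k(Z_k)\|\le4e\gamma\sqrt q\le1$. By the divergence inequality of Appendix A, the first bracket has second moment at most $C\|a\|^2$. On the same event, $\|\xi\|\le\|g\|+\sqrt K$. So $\xi$ satisfies the conditions of Lemma 6.

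Now
$$\begin{aligned}\mathsf S&\overset{(a)}=-\frac1\gamma\sum_k\mathbb E_t\langle Y_kg_k,A_{kk}^{-1}\bar X_k\rangle\overset{(b)}=-\frac1\gamma\sum_k\mathbb E_t\langle Y_kg_k,A_{kk}^{-1}\Delta_k\rangle\\&=\frac1\gamma\mathbb E_t\langle\xi,\Lambda\Delta\rangle-\sum_k\mathbb E_t\langle\nabla f_k(Z_k),\Delta_k\rangle\\&\overset{(c)}\le\frac1\gamma\mathbb E_t\langle\xi,\Lambda\Delta\rangle+CD^{3/2}\sum_k\sqrt{I_{tk}}+\mathrm{negl}.\end{aligned}$$
Step (a) uses that $\xi$ is centred given the hidden variables. Step (b) uses that $Y_kg_k$ is observed. Step (c) uses Eq. (6) and the bound $\|B^{-\top}\nabla f_k(Z_k)\|\le16$, which holds on the event of Lemma 4 by Eq. (4).

**Summing.** Take $\eta=1/(q\sqrt{nD})$, which Lemma 6 permits because $n\ge K$. The potential $\Psi$ telescopes, and Lemma 5(a) gives $\mathbb E\sum_t\sqrt{I_{tk}}\le CD^{3/2}q\sqrt n$. With Eq. (8), the Bayesian regret is at most
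$$\frac C\gamma\Big(\frac{Nq}\eta+\eta Nn\Big)+CKD^4N^{1/4}q\sqrt n+1\le CD^{17/4}K^{5/4}q^3\sqrt n.\qquad∎$$

**Remark 8.** For affine losses, the standard analysis of Thompson sampling suffices. Play an independent sample $Z$ from $\pi_t$, and let $S_t$ be the posterior covariance of $X_k$. The regret of task $k$ in one round is
$$-\mathbb E_t\big[Y_k(Z_k-\mu_k)^\top S_t^{-1}\Delta_k\big]\le\sqrt{D\,\mathbb E_t\|\Delta_k\|^2_{S_t^{-1}}}.$$
Since $\mathbb E_tS_{t+1}=S_t-\mathbb E_t\Delta_k\Delta_k^\top$, the last expectation is at most $\log\det S_t-\mathbb E_t\log\det S_{t+1}$. The reduction of Lemma 3 preserves affine losses, so their minimax regret is at most $CDK\sqrt{n\log\Gamma}$.

## 5 Regret under Hard Packing Constraints

We now prove Theorem 2. The auxiliary symbols of the preceding sections are redefined here, and $K$ is assumed large.

The instance has a secret label $J$ and two kinds of task. *Gates* penalise the learner for concentrating on any wrong label. *Main tasks* offer a gain that can be collected only with the right label.

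### The Constraints

Let $L=\log K$, $m=K^8$ and $r=\lfloor K/(1+\log_2K)\rfloor$. Choose unit vectors $v_1,\dots,v_m\in\mathbb R^{D_0-1}$ with $|\langle v_i,v_j\rangle|\le1/4$ for $i\ne j$. Normalised random sign vectors show that this is possible with $8\le D_0\le CL$.

Each main task $k\le r$ has a colouring $c_k:[m]\to[7]$. Each gate $l>r$ has a set of labels $\mathcal N_l\subset[m]$. For $a\in[0,1]^r$ and a probability vector $w$ on $[m]$, define
$$z_k=(a_k,b_k)\quad\text{with}\quad b_k=\sum_jw_je_{c_k(j)}\in\mathbb R^7,\qquad z_l=\sum_{j\in\mathcal N_l}w_j\,(1,v_j).$$
We pad $z_k$ with zeros. The resulting points $z$ form a polytope $\mathcal P\subset[-1,1]^{D_0\times K}$. Define also
$$\rho(b)=\|b-\tfrac17\mathbf 1\|_1,\qquad P_l(s,u)=\max_{j\in\mathcal N_l}\big(\langle v_j,u\rangle-\tfrac58s\big)_+,$$
where an empty maximum is zero. Let $P_l^J$ be the same function with label $J$ omitted.

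**Lemma 9.** *The colourings and label sets can be chosen so that every $z\in\mathcal P$ satisfies*
$$\sum_{k\le r}\rho(b_k)^2\le C\Big(L^2+\sum_{l>r}P_l(z_l)\Big).$$

The proof is in Appendix C.

Let $\mathcal M$ consist of all $(y,y')\ge0$ that are dominated coordinatewise by $(\frac{1+z}2,\frac{1-z}2)$ for some $z\in\mathcal P$. This polytope is down-closed, so it is a packing polytope. It has $2D_0$ resources, and any further resources are fixed at zero.

For an allocation $(y,y')$, put $x=y-y'$ and define the slack $d_k=\sum_i(1-y_{ik}-y'_{ik})$. Then $\|x_k-z_k\|_1\le d_k\le D_0$. From now on $(a_k,b_k)$ denote the coordinates of $x_k$. Given $0<\kappa\le1/(8D_0^2)$, define the penalty
$$\Pi=\min\Big\{K,\ \sum_{l>r}P_l(x_l)+\sum_{k\le K}\frac{d_k}{8D_0\kappa}\Big\},$$
and define $\Pi^J$ in the same way from $P_l^J$. The functions $\rho$ and $P_l$ are $1$-Lipschitz in the $\ell_1$ norm, and $\rho\le8$ on the cube. Lemma 9 therefore gives a universal $C_1\ge1$ such that
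$$\sum_{k\le r}\rho(b_k)^2\le C_1(L^2+\Pi)\quad\text{on }\mathcal M.\tag{9}$$

For a small constant $c_0$, set
$$\sigma=\frac{4\sqrt{C_1}L}{\sqrt r},\qquad H=\frac{c_0}{\sigma\sqrt{nL}},\qquad\epsilon=H\sqrt\sigma,\qquad\lambda=\frac{6\epsilon}H,\qquad\kappa=r\epsilon.$$
Since $n\ge K^3$, these satisfy $H/K\le\epsilon\le H\le\kappa\le K^{5/4}/\sqrt n\le K^{-1/4}$.

### The Adversary

The secret is protected by a coupling with constant sum. Such couplings are studied under the name of joint mixability [Wang and Wang, 2016]. Appendix D proves the version we need.

**Lemma 10.** *Let $\nu_1,\dots,\nu_7$ be densities on $[0,1]$ with $|\nu_i-1|\le1/9$. There is a random vector $\theta$ with these marginals whose average $\bar a=\frac17\sum_i\theta_i$ is constant.*

For such a $\theta$ and $(a,b)\in\mathbb R\times\mathbb R^7$, define
$$E_\pm=\max\{\pm(a-\bar a)-\lambda,\ \rho(b)\},\qquad\operatorname{clip}=(a-\bar a)-E_++E_-,$$
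$$F_\theta=\big(H|a-\langle\theta,b\rangle|+\epsilon(E_++E_-)-5\epsilon\big)_+ .$$
The function $\operatorname{clip}$ is $a-\bar a$ truncated at $\pm(\lambda+\rho(b))$. Note also that $|\langle\theta,b\rangle-\bar a|\le\rho(b)$.

**Lemma 11.** *If $|\ell|\le1$, then $F_\theta-\epsilon\ell\operatorname{clip}$ is convex on $\mathbb R^8$.*

*Proof.* Where $|a-\langle\theta,b\rangle|<6\epsilon/H$, the function $\operatorname{clip}$ is affine and $F_\theta$ is convex. Where $|a-\langle\theta,b\rangle|>5\epsilon/H$, the positive part can be dropped, and the convex functions $E_\pm$ have coefficients $\epsilon(1\pm\ell)\ge0$. These open sets cover $\mathbb R^8$, and a locally convex function is convex. ∎

Divide $[0,1]$ into $K$ equal cells. Draw $J$ uniformly from $[m]$, and draw $a_1^*,\dots,a_r^*$ independently and uniformly from the cell midpoints. The comparator $M^*$ has $w=e_J$, $a=a^*$ and no slack.

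Every task $k$ fails with probability
$$\frac12+\frac{d_k}{8D_0}+U_{tk}(x_k).\tag{10}$$
For a gate, $U_{tl}=\kappa P_l^J$. This vanishes at the comparator.

For each main task the adversary keeps seven distributions $\nu_1,\dots,\nu_7$ on the midpoints, initially uniform. We also regard them as piecewise constant densities, with means $\bar\nu_i$. The task is *active* as long as all seven densities are within $1/9$ of $1$ and $\sum_{s<t}\rho(b_{sk})^2\le n\sigma^2$. Afterwards $U_{tk}=0$ and the distributions are frozen.

For an active task, take $\theta$ from Lemma 10. For each colour $i$ and midpoint $p$, let
$$U^{i,p}=\mathbb E[F_\theta\mid\theta_i\text{ lies in the cell of }p]-\epsilon(p-\bar\nu_i)\operatorname{clip}.$$
The adversary uses $U_{tk}=U^{c_k(J),a_k^*}$. It then updates every $\nu_i$ by Bayes' rule, using Eq. (10) with $U^{i,p}$ as the failure probability under $p$. The distributions $\nu_i$ depend only on the public history.

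Each $U_{tk}$ is convex and $C\kappa$-Lipschitz in the $\ell_1$ norm, and is bounded by $CD_0\kappa$ on the cube. So Eq. (10) is convex, lies in $[1/4,3/4]$ and is non-increasing in every resource.

We use three properties of an active task:
$$\sum_p\nu_i(p)U^{i,p}=\mathbb EF_\theta\ge0\quad\text{for every }i,\tag{11}$$
$$|U^{i,p}-\mathbb EF_\theta|\le2H\rho(b)+\epsilon(\lambda+\rho(b))\le3H\rho(b)+6H\sigma,\tag{12}$$
$$\sum_p\nu_i(p)U^{i,p}(p,e_i)=-\epsilon\operatorname{Var}_{\nu_i}(p)\le-\epsilon/15.\tag{13}$$
The first two follow from the definitions. For the third, at the point $(p,e_i)$ we have $H|p-\theta_i|\le\epsilon$ and $E_\pm\le2$, so $F_\theta=0$. Also $\operatorname{clip}=p-\bar a$ there, because $\rho(e_i)\ge1$.

### Analysing the Regret

*Proof of Theorem 2.* Fix a policy. Let $\mathbb P_1$ be the joint law of $(J,a^*)$ and the history. Let $\mathbb P_0$ be the law when the gates use $P_l$ in place of $P_l^J$.

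**The label stays hidden.** By Eq. (11), the normalising constant in each Bayes update does not depend on the colour $i$. Induction on $t$ therefore shows the following under $\mathbb P_0$. Given the history, $J$ is uniform. Given the history and $J$, the $a_k^*$ are independent, and $a_k^*$ has the law $\nu_{c_k(J)}$ kept for task $k$.

At any allocation, there is at most one label whose omission changes the value of a given gate. Hence some gate is affected in round $t$ with $\mathbb P_0$-probability at most $K/m$. The chain rule gives
$$\operatorname{KL}(\mathbb P_0\|\mathbb P_1)\le CnK(\kappa D_0)^2/m\le K^{-4}.$$
By Pinsker's inequality the total variation distance is at most $K^{-2}$.

**The densities stay flat.** Under $\mathbb P_0$, the value of each density on each cell is a martingale. By Eq. (12) its increments are at most $CH(\rho(b_{tk})+\sigma)$, and this bound is determined before the outcome is drawn. While the task is active, the squares of these bounds sum to at most $CH^2n\sigma^2=Cc_0^2/L$.

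Apply the maximal Azuma–Hoeffding inequality with a union bound over the $7K$ values. For small enough $c_0$, the probability that some density of a given task leaves $[8/9,10/9]$ is at most $1/4$.

**The regret is large.** Under $\mathbb P_1$, the regret against $M^*$ is at least
$$\mathcal R=\sum_t\Big(\kappa\Pi^J(M_t)+\sum_{k\le r}\big(U_{tk}(x_{tk})-U_{tk}(a_k^*,e_{c_k(J)})\big)\Big),$$
and $|\mathcal R|\le CKn\kappa$. Let $N_{\rm act}$ count the pairs $(t,k)$ for which task $k$ is active in round $t$. Let $\bar\Pi=\mathbb E_0\sum_t\Pi(M_t)$. Eqs. (11) and (13) give
$$\mathbb E_0\mathcal R\ge\kappa\bar\Pi-\frac{\kappa nK^2}m+\frac\epsilon{15}\mathbb E_0N_{\rm act}.$$

If $\bar\Pi\ge n$, this is at least $\kappa n/2$. Otherwise Eq. (9) gives $\mathbb E_0\sum_{t,k}\rho(b_{tk})^2\le2C_1nL^2$. In expectation, at most $r/8$ tasks then exceed the threshold $n\sigma^2$, and at most $r/4$ violate the density condition. Thus $\mathbb E_0N_{\rm act}\ge nr/2$.

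In both cases $\mathbb E_0\mathcal R\ge\kappa n/40$. The total variation bound now yields
$$\mathbb E_1\mathcal R\ge\frac{\kappa n}{50}\ge\frac{c\,r^{5/4}\sqrt n}L\ge\frac{c\,K^{5/4}\sqrt n}{L^{9/4}}.$$
Some value of $(J,a^*)$ attains this average. That value specifies an adversary and a fixed comparator. ∎

## 6 Conclusions and Summary

For concave tasks under the worst convex constraints, the pseudo-regret against adaptive adversaries is $K^{5/4}\sqrt n$ up to factors polynomial in $D$ and $\log n$, provided $D\ge C\log K$ and $n\ge K^3$. Sharing resources can therefore make each task polynomially harder to learn, even though every outcome is observed separately.

Theorem 1 covers the model of Lattimore et al. [2015] with adversarial parameters of unbounded norm. Theorem 2 uses a different polytope, so we do not claim that the exponent is optimal for their particular constraints.

Several questions remain open.

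- Our adversary tracks the learner's posterior. We do not know whether regret linear in $K$ is possible under all convex constraints when the adversary is oblivious or stochastic.
- The gates need $D$ of order $\log K$. We have not determined the exponent for a fixed small $D$, or optimised the power of $D$.
- Theorem 1 passes through the minimax theorem. It gives neither an efficient algorithm nor a high-probability bound.

## A Standard Facts

Let $G$ be a standard Gaussian vector.

1. *Hypercontractivity* [Nelson, 1973]. The operator $T_\rho h(g)=\mathbb Eh(\rho g+\sqrt{1-\rho^2}G)$ multiplies the Hermite component of degree $j$ by $\rho^j$. If $1<p\le p'$ and $\rho^2\le(p-1)/(p'-1)$, then $\|T_\rho h\|_{p'}\le\|h\|_p$.
2. *Divergence inequality* [Nualart, 2006, Proposition 1.3.1]. For a Lipschitz vector field $u$, the variable $\langle u(G),G\rangle-\operatorname{div}u(G)$ has mean zero and second moment at most $\mathbb E\|u(G)\|^2+\mathbb E\|\nabla u(G)\|^2$.
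3. *Kantorovich duality* [Villani, 2009, Theorem 5.10]. For finitely supported $X$, the maximum of $\mathbb E\langle G,X\rangle$ over couplings equals $\min_u\{\mathbb Eu(X)+\mathbb E\max_x(\langle G,x\rangle-u(x))\}$. Both extrema are attained.
4. *Random matrices* [Vershynin, 2018, Theorem 4.4.5]. An $r\times s$ matrix with independent centred entries in $[-1,1]$ has operator norm at most $C(\sqrt r+\sqrt s+u)$ with probability at least $1-2e^{-u^2}$.

## B Proof of Lemma 3

Parametrise each $\mathcal M_k$ by its affine hull and add dummy coordinates ranging freely over $[-1,1]$. We may then assume that each $\mathcal M_k$ has non-empty interior. By John's theorem in the affine hull of $\mathcal M$, after a translation there is a centred ellipsoid with $\mathcal E\subset\mathcal M\subset N\mathcal E$. Change coordinates in each block so that $\mathcal E_k$ is the unit ball.

On $(1-1/\Gamma)\mathcal M_k$, all subgradients of $f_{tk}$ have norm at most $\Gamma$. The supremum of the tangent planes at these points is a convex $\Gamma$-Lipschitz function on $\mathbb R^D$ that agrees with $f_{tk}$ there. We use it in the Bayesian game. Set
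$$\mathcal C=(1-2/\Gamma)\mathcal M+[-2\varsigma,2\varsigma]^N,$$
so that $\mathcal C_k\subset(1-1/\Gamma)\mathcal M_k$.

Restrict the real learner to a finite subset of $(1-2/\Gamma)\mathcal M$ that is a $\varsigma$-net in the supremum norm. It then has finitely many deterministic policies. By the minimax theorem, it suffices to handle each finitely supported prior on the adversary and the comparator $M$.

Let $X^0$ be a nearest point of $\varsigma\mathbb Z^N$ to $(1-2/\Gamma)M$, and let $X=X^0+\varsigma U$. Convexity and the Lipschitz bound give $f_{tk}(X_k)\le f_{tk}(M_k)+3/\Gamma$. In the Bayesian game, show the adversary the net point nearest to $Z_t$ and the outcomes, replacing the outcomes by zeros if $Z_t\notin\mathcal C$.

The real learner simulates the Bayesian policy and plays these net points. It acts arbitrarily once $Z_t\notin\mathcal C$ or the simulated history is impossible. For $Z_t\in\mathcal C$, rounding changes each failure probability by at most $3\sqrt D\,\Gamma^{-3}$. The two games can therefore be coupled to agree, with every $Z_t\in\mathcal C$, except with probability $2\Gamma^{-2}$.

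The exceptional event and the rounding errors change the expected regret by $O(1)$. Here the losses in rounds with $Z_t\notin\mathcal C$ are controlled by the hypothesis, because $\sum_k|f_{tk}(Z_{tk})|\le\Gamma^2(1+\|Z_t\|)$. ∎

## C Proof of Lemma 9

**Gates.** We use random unique-neighbour expanders at several scales. Let $\tau_0=400\log(m)/r$. For each $\tau=2^{-i}\in[\tau_0,1]$, create $r$ gates, and put each label in each gate independently with probability $\tau/8$. There are at most $\log_2K$ scales, so at most $K-r$ gates are used. The remaining gates are empty.

Fix a scale. For a set $S$ of labels with $1\le|S|\le1/\tau$, let $T(S)$ be the set of gates at this scale that contain exactly one label of $S$. With probability at least $1-3m^{-2}$, the following hold for every such $S$.

(i) $|T(S)|\ge\tau r|S|/32$.

(ii) Every set $S'$ of $1/\tau$ labels disjoint from $S$ has at most $|T(S)|/4+4\log(m)/\tau$ incidences with $T(S)$.

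For (i), $|T(S)|$ is binomial with mean at least $\tau r|S|/16$. Chernoff's bound gives failure probability at most $m^{-3|S|}$, and we sum over $S$.

For (ii), condition on $T(S)$. The number of incidences is binomial with mean $|T(S)|/8$. A binomial variable exceeds twice its mean plus $u$ with probability at most $e^{-u}$. There are at most $m^{2/\tau}$ pairs $(S,S')$, so a union bound applies.

Fix gates that satisfy (i) and (ii) at every scale. Let $z\in\mathcal P$ have weights $w$. For $j\in\mathcal N_l$, near-orthogonality gives
$$P_l(z_l)\ge\tfrac38w_j-\tfrac78\sum_{j'\in\mathcal N_l\setminus\{j\}}w_{j'}.$$

Let $S_\tau=\{j:w_j\ge\tau\}$ and $T=T(S_\tau)$. The weights outside $S_\tau$ are at most $\tau$ and sum to at most one. By (ii), their total over the gates in $T$, counted with multiplicity, is at most $\tau|T|/4+4\log m$. Hence
$$\sum_{l\in T}P_l(z_l)\ge\frac{\tau|T|}8-4\log m\ge\frac{\tau^2r|S_\tau|}{256}-4\log m.$$
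This also holds when $S_\tau$ is empty. Since $\|w\|^2\le4\sum_\tau\tau^2|S_\tau|+2\tau_0$, summing over scales gives
$$r\|w\|^2\le C\Big(L^2+\sum_lP_l(z_l)\Big).\tag{14}$$

**Colourings.** Choose all $c_k(j)$ independently and uniformly. For each colour $i$, let $Q^i$ be the $r\times m$ matrix with entries $\mathbb 1\{c_k(j)=i\}-1/7$. Put $s=\lfloor r/\log m\rfloor$. There are at most $e^r$ sets of $s$ columns. By Fact 4 with $u=\sqrt{2r}$, we can fix the colourings so that all these submatrices have operator norm at most $C\sqrt r$.

Sort $w$ in decreasing order and cut it into blocks of length $s$. The Euclidean norm of each block after the first is at most $s^{-1/2}$ times the mass of the preceding block. Thus $\|Q^iw\|\le C\sqrt r(\|w\|+s^{-1/2})$, and
$$\sum_k\rho(b_k)^2\le7\sum_i\|Q^iw\|^2\le C(r\|w\|^2+L).$$
Combining this with Eq. (14) proves the lemma. ∎

## D Proof of Lemma 10

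Let $\bar\nu_i$ be the means and $\bar a$ their average. Each is within $1/36$ of $1/2$. Put $t_i=4(\bar\nu_i-\bar a)$, so that $|t_i|\le2/9$ and $\sum_it_i=0$. Let $\chi$ equal $1$ on $[0,1/2]$ and $-1$ on $(1/2,1]$. Then
$$\nu_i'=7\nu_i-6+t_i\chi$$
is a probability density. Its mean is $v_0+\frac32t_i$, where $v_0=7\bar a-3\in(0,1)$.

Draw $I$ uniformly from $[7]$, then $v\sim\nu_I'$ and an independent uniform $u\in[0,1)$. Let $u'$ be the fractional part of $v_0-v-u$, which is also uniform given $(I,v)$. The integer
$$j=v+u+u'-v_0-1$$
lies in $\{-1,0,1\}$ and satisfies $\mathbb E[j\mid I]=\frac32t_I$.

Draw $y$ with density $1+j\chi$. Then $y'=1-j/2-y$ has the same density. The seven numbers $v,u,u',y,y,y',y'$ sum to $v_0+3=7\bar a$.

Place $v$ in coordinate $I$ of $\theta$, and place the other six numbers in the remaining coordinates in uniformly random order. Given $I$, each remaining coordinate has density $1+\frac46\cdot\frac32t_I\chi=1+t_I\chi$. Coordinate $i$ therefore has density
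$$\frac17\Big(\nu_i'+6+\sum_{i'\ne i}t_{i'}\chi\Big)=\nu_i.\qquad∎$$
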